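# Dimension-Free Locally Private Decentralized Optimization in Fewer Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized linear models under local differential privacy (LDP). Xiao, Ye and Devadas gave a protocol whose utility loss has no explicit dependence on the dimension. It needs strong convexity and about $\kappa$ rounds, where $\kappa$ is the condition number. Accelerated gradient methods have since reduced this to $\kappa^{1/2}$. We give a private second-order protocol that uses $\tilde O(\kappa^{1/3})$ rounds for any closed convex constraint. Without strong convexity, it attains the optimal dimension-free loss $\alpha$, up to logarithms, in $\tilde O(\alpha^{-1/3})$ rounds for smooth losses and $\tilde O(\alpha^{-2/3})$ rounds for Lipschitz losses. The earlier counts were $\alpha^{-1/2}$ and $\alpha^{-1}$. We also prove that, with polynomially many agents holding one record each, every LDP protocol needs $\alpha^{-\Omega(1)}$ rounds.

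## 1 Introduction

When training data are spread over a network, agents fit a common model by exchanging messages in rounds. Each round costs a synchronization of the network and reveals something about the local data. A private protocol is therefore judged both by its accuracy and by its number of rounds.

With a trusted curator, the loss of private empirical risk minimization generally grows with the dimension $d$ [2]. Generalized linear models escape this dependence if the output may leave the constraint set [3, 4]. Arora et al. [5] determined the dimension-free rates in the sample size and attained them by random projection.

Without a curator, Xiao, Ye and Devadas [1, Theorem 4.1] bounded the loss for strongly convex, smooth generalized linear objectives with no explicit dependence on $d$. Lowy and Razaviyayn [6] and Gao et al. [7] later obtained optimal dimension-dependent rates with accelerated gradient methods. Running those methods, after the projection of [5] where needed, gives the best round counts we know of for the classes studied here. Private Newton steps [8] and private preconditioning [9] can be faster, but their analyses require more of the loss, such as a Lipschitz Hessian or a lower bound on its scalar curvature.

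Whether interaction is necessary was asked in [10]. Dagan and Feldman [11] showed that one round can require exponentially many agents, even for linear models. We know of no earlier lower bound for linear models that applies to all LDP protocols and excludes a growing number of rounds.

**Problem Statement**: Each of $N$ agents holds $b$ records $(z,y)$, with $z\in\mathbb R^d$ and $\|z\|\le C_2$. The *link* $\phi(\cdot,y)$ is convex and $L$-Lipschitz on $\mathbb R$. For a closed convex set $\mathcal C$, the agents solve
$$\min_{x\in\mathcal C}\ F(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\frac1b\sum_{j=1}^b\phi(\langle x,z^i_j\rangle,y^i_j).$$
Let $x^*$ be a minimizer and $G=LC_2$. The utility loss of an output $\hat x$ is $\mathbb EF(\hat x)-F(x^*)$. No distributional assumption is made on the records.

In one round, all agents simultaneously broadcast messages that depend on their own data, earlier messages and public coins. On a connected graph that is not complete, relaying multiplies the time by the diameter. The output is a function of the transcript.

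**Differential Privacy**: A protocol is $(\epsilon,\delta)$-LDP if, for each agent and whatever the others send, replacing one of its records changes the probability of any event about the transcript from $p$ to at most $e^\epsilon p+\delta$. This is the instance of the sensitivity model used in the experiments of [1]. For $b=1$ it is the classical local model. We take $\epsilon\le1$ and $\delta\le1/2$, and in the upper bounds we assume
$$\sigma:=\frac{\sqrt{\ln(1/\delta)}}{\epsilon b\sqrt N}\le1 .$$
The notation $\tilde O$ hides logarithmic factors, none of which involves $d$.

**Methodology Overview**: Smoothing the link at scale $\mu$ makes the Hessian nearly constant on balls of radius $\mu/10$. Without noise, about $\mu^{-2/3}$ Newton solves on such balls then suffice. This is the ball acceleration of Carmon et al. [12], built on [13]; we use the momentum damping of [14]. Ball acceleration was applied to private gradient complexity in [15].

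The difficulty is to run this scheme at the noise level of the optimal utility rate. There, the noise in a Newton step can be comparable to the radius of the ball, and the resulting bias would accumulate in the momentum. We therefore drive the momentum by a fresh, unbiased release of a *linearized* gradient. For generalized linear models this vector has bounded sensitivity and is an approximate subgradient on the whole space.

For the round lower bound we use a chain of hidden directions in the style of Nemirovski [16]. Each step of the chain is concealed by matching low moments, as in [11, 17].

**Contribution and organization**:

(i) Sections 2 and 3 present and analyze the protocol. Theorem 4.1, our main result, gives the following bounds. The table omits logarithms, and its last two rows are normalized.

| Assumption | Utility loss | Earlier rounds [5, 6, 7] | Rounds here |
|---|---|---|---|
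| smooth link, $m$-strongly convex $F$ | $G^2\kappa\sigma^2/m$ | $\kappa^{1/2}$ | $\kappa^{1/3}$ |
| smooth link | $\alpha=\sigma^{2/3}$ | $\alpha^{-1/2}$ | $\alpha^{-1/3}$ |
| Lipschitz link | $\alpha=\sigma^{1/2}$ | $\alpha^{-1}$ | $\alpha^{-2/3}$ |

The losses alone follow from a combination of earlier methods. The new statement is that they are attainable in these numbers of rounds.

(ii) Theorem 4.2 shows that the last two losses are optimal up to logarithms, for any amount of interaction. Theorem 4.3 shows that polynomially many rounds are necessary. Its exponent does not match our upper bound.

## 2 Algorithm Description and Privacy Analysis

In this section and the next, the problem is normalized. Features lie in the unit ball of $\mathbb R^D$. Links are $1$-Lipschitz and may vary with the record, which we suppress in the notation. The domain $V$ is a closed convex subset of the unit ball containing $0$, and $\Pi_V$ is the Euclidean projection onto it.

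For $\mu\in(0,1]$, let $\psi$ be the convolution of $\phi$ with the density $e^{-|t|/\mu}/(2\mu)$. Let $\Psi(x)$ be the average of $\psi(\langle x,z\rangle)$ over all records.

**Lemma 2.1.** *The function $\psi$ is convex and twice continuously differentiable, with*
$$|\psi'|\le1,\qquad \psi''\le1/\mu,\qquad \psi''(t+r)\le e^{|r|/\mu}\psi''(t).$$
*Moreover $0\le\psi-\phi\le\mu$. If $\phi$ is $M$-smooth, then $\psi-\phi\le M\mu^2$.*

A *query* is a map from records to the unit ball of a Euclidean space; for matrices we use the Frobenius norm. Each agent broadcasts the mean of the query over its records plus $\mathcal N(0,Ns^2I)$ noise. The *answer* is the average of these messages, which is the global mean plus $\mathcal N(0,s^2I)$. A query takes one round.

**Algorithm 1 (Private Accelerated Newton Method).** Given $\alpha\in(0,1/2]$, set
$$\tau=(\mu/10)^{2/3},\qquad J=\lceil\log_2(20/\alpha)\rceil,\qquad T=\lceil(5+\ln(1/\alpha))/\tau\rceil .$$
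Start with $A=1$ and $x=v=0$. While $A<1/\alpha$, and at most $T$ times, perform the steps below. Then output $x$.

1. Put $a=\tau A/(1-\tau)$, $X(w)=(1-\tau)x+\tau w$ and $W=\{w\in V:\|w-v\|\le\sqrt\tau\}$.
2. Query $\mu\,\psi''(\langle X(v),z\rangle)zz^T$. Divide the answer by $\mu$, symmetrize it, and set its negative eigenvalues to zero. Call the result $\tilde H$, and put $P=I+a\tau\tilde H$.
3. Put $w_0=v$. For $j=0,\dots,J$, query $\psi'(\langle X(w_j),z\rangle)z$, call the answer $\tilde g_j$, and set
$$w_{j+1}=\arg\min_{w\in W}\ \langle a\tilde g_j+w_j-v,\,w\rangle+\tfrac12\|w-w_j\|_P^2,$$
where $\|u\|_P^2=u^TPu$.
4. Put $w=w_{J+1}$, $\Delta=w-w_J$ and $\tilde g=\tilde g_J+\tau\tilde H\Delta$. Choose $\theta\in(0,1]$ such that $w=\Pi_V(v-\theta a\tilde g)$, with $\theta=1$ unless $\|w-v\|=\sqrt\tau$.
5. Query $\big[\psi'(\langle X(w_J),z\rangle)+\tau\psi''(\langle X(v),z\rangle)\langle\Delta,z\rangle\big]z$ and call the answer $\hat g$.
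6. Update
$$v\leftarrow\Pi_V(v-\theta a\hat g),\qquad x\leftarrow\frac{Ax+\theta aw}{A+\theta a},\qquad A\leftarrow A+\theta a .$$

The number of rounds is at most
$$K=T(J+3)=O\big(\mu^{-2/3}\log^2(1/\alpha)\big).\tag{1}$$

Write $H=\nabla^2\Psi(X(v))$. The noiseless answer in Step 5 is $g=\nabla\Psi(X(w_J))+\tau H\Delta$.

**Lemma 2.2.** *For any values of the earlier answers, the number $\theta$ in Step 4 exists and the query in Step 5 has norm at most $1$. Furthermore, for all $u\in\mathbb R^D$,*
$$\Psi(u)\ge\Psi(X(w))+\langle g,u-X(w)\rangle-\tau^2\Delta^TH\Delta .\tag{2}$$

**Theorem 2.1.** *A protocol making at most $K$ adaptive queries with $s=4\sqrt K\sigma$ is $(\epsilon,\delta)$-LDP. In particular, this holds for Algorithm 1.*

These three statements are proved in Appendix A.

## 3 Convergence and Utility Tradeoff Analysis

The next theorem, proved in Appendix B, states how much noise the method tolerates.

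**Theorem 3.1.** *Let $\lambda\ge1$ and suppose that $30\,s\,\mu^{1/3}\sqrt{D+\lambda}\le\alpha$. With probability at least $1-(K+1)e^{-\lambda}$, the output $x\in V$ of Algorithm 1 satisfies*
$$\Psi(x)-\min_V\Psi\le3\alpha .$$

For the noise level of Theorem 2.1, equation (1) gives
$$s\mu^{1/3}=O\big(\sigma\log(1/\alpha)\big).\tag{3}$$
The smoothing scale cancels. For every $\mu$, the method thus reaches accuracy $\tilde O(\sigma\sqrt D)$, the same as noisy gradient descent, although it also releases Hessians of size up to $1/\mu$.

## 4 Utility Loss and Round Complexity in High-dimensional Optimization

We return to the original problem. The proof of the main theorem is in Appendix C.

**Theorem 4.1.** *Let $\mathcal C\subset\mathbb R^d$ be any closed convex set. There are $(\epsilon,\delta)$-LDP protocols with the following guarantees.*

*(a) Suppose the link is $M$-smooth and $F$ is $m$-strongly convex on $\mathcal C$. Put $\kappa=MC_2^2/m$. In $\tilde O(\kappa^{1/3})$ rounds, the protocol outputs a point of $\mathcal C$ with utility loss $\tilde O(G^2\kappa\sigma^2/m)$.*

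*In (b) and (c), assume that $x^*$ is within distance $R$ of a known point of $\mathcal C$.*

*(b) Suppose the link is $M$-smooth, and put $\bar M=\max\{1,MC_2R/L\}$. For any $\alpha$ with $\bar M^{1/3}\sigma^{2/3}\le\alpha\le1$, the protocol has utility loss $\tilde O(GR\alpha)$ and uses $\tilde O((\bar M/\alpha)^{1/3})$ rounds.*

*(c) With no smoothness assumption, for any $\alpha$ with $\sqrt\sigma\le\alpha\le1$, the protocol has utility loss $\tilde O(GR\alpha)$ and uses $\tilde O(\alpha^{-2/3})$ rounds.*

*The outputs in (b) and (c) lie in $\mathbb R^d$. If the lower limit on $\alpha$ is replaced by $\sigma\sqrt d$, both statements hold with output in $\mathcal C$.*

To compare with [1], take $C_2=1$ and sensitivity $2G/b$. The proof of Theorem 4.1 there treats each $f_i$ as $m$-strongly convex. It gives loss $\tilde O\big(\frac{G^2}{m}\cdot\frac{\sqrt\kappa}{\epsilon b}\big)$ in $\tilde O(\kappa)$ rounds, and omits the projection onto $\mathcal C$. Part (a) gives loss $\tilde O\big(\frac{G^2}{m}\cdot\frac{\kappa}{N\epsilon^2b^2}\big)$ in $\tilde O(\kappa^{1/3})$ rounds, with a feasible output.

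Strong convexity of $F$ forces the dimension of $\mathcal C$ to be at most $\kappa$, as Appendix C shows. Problems of unrestricted dimension are therefore the subject of (b) and (c). For these, a dimension-free loss with feasible output is impossible in general, even with a trusted curator [2].

The losses in (b) and (c) have the optimal dependence on $N$, $b$ and $\epsilon$. The proof, in Appendix D, uses the score method [18], whose distributed forms appear in [19, 20].

**Theorem 4.2.** *Let $\mathcal C$ be the unit ball, $L=C_2=1$ and $\sigma_0=1/(\epsilon b\sqrt N)\le1$. Assume $d\ge11/\sigma_0$, $\epsilon\le\sqrt N/64$ and $\delta\le1/(256Nb^2)$. For the link $|t-y|$, every $(\epsilon,\delta)$-LDP protocol has worst-case utility loss $\Omega(\sigma_0^{1/2})$. There is also a $1$-smooth link for which every such protocol has worst-case utility loss $\Omega(\sigma_0^{2/3})$.*

The second link is strongly convex on $[-1,1]$, the range of all feasible predictions. Strong convexity of the link on that range therefore cannot give a dimension-free loss of order $1/b$.

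Finally, the round counts in (b) and (c) cannot be made polylogarithmic. The proof is in Appendix E.

**Theorem 4.3.** *Let $\mathcal C$ be the unit ball, $b=L=C_2=1$, $d\ge\alpha^{-2}$ and $\delta\le\min\{\alpha,1/(8N)\}$. Consider $(\epsilon,\delta)$-LDP protocols with output in $\mathbb R^d$ and utility loss at most $\alpha$ on every dataset.*

*(i) For all sufficiently small $\alpha$, there is a link for which every such protocol with $N\le\alpha^{-4.01}$ uses more than $\alpha^{-1/9}$ rounds.*

*(ii) For each integer $j\ge1$ and all sufficiently small $\alpha$, there is a $1$-smooth link for which every such protocol with $N\le\alpha^{-j}$ uses more than $\alpha^{-1/(4j+6)}$ rounds.*

Here agents may speak in every round, and neither message length nor computation is restricted. For constant $\epsilon$, part (i) covers the $\tilde O(\alpha^{-4})$ agents used by Theorem 4.1(c).

## 5 Conclusion

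For generalized linear models, second-order information can be released under LDP at only a logarithmic cost in utility. Doing so reduces the number of rounds polynomially below that of accelerated gradient methods. The price is that some messages are matrices, although their size is independent of $d$ in the dimension-free protocols. For Lipschitz links and a near-optimal number of single-record agents, the round complexity lies between $\alpha^{-1/9}$ and $\tilde O(\alpha^{-2/3})$. We have not determined the exact exponent.

## Appendix A. Proofs for Section 2

**Lemma 2.1.** The distributional second derivative of $\phi$ is a positive measure $\nu$ of mass at most $2$, and
$$\psi''(t)=\frac1{2\mu}\int e^{-|t-r|/\mu}\,d\nu(r).$$
This gives both bounds on $\psi''$. Convolution preserves the Lipschitz constant. The smoothing density has mean $0$, first absolute moment $\mu$ and variance $2\mu^2$. Jensen's inequality, Lipschitz continuity and smoothness give the three bounds on $\psi-\phi$. ∎

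**Lemma 2.2.** The gradient at $w$ of the last objective in Step 3 is
$$a\tilde g_J+w_J-v+P\Delta=a\tilde g+w-v.$$
Hence $w$ minimizes $\langle a\tilde g,\cdot\rangle+\frac12\|\cdot-v\|^2$ over $W$. The point $v\in V$ satisfies the ball constraint strictly, so that constraint has a Lagrange multiplier $\nu\ge0$, which vanishes unless the constraint is tight. Thus $w$ minimizes $\langle a\tilde g,\cdot\rangle+\frac{1+\nu}2\|\cdot-v\|^2$ over $V$. Take $\theta=1/(1+\nu)$.

Fix a record and put
$$t_0=\langle X(v),z\rangle,\quad t=\langle X(w_J),z\rangle,\quad r=\tau\langle\Delta,z\rangle,\quad c=\psi''(t_0).$$
Since $\tau^{3/2}=\mu/10$, we have $|t-t_0|\le\mu/10$ and $|r|\le\mu/5$. The interval between $t$ and $t+2r$ lies within $\mu/2$ of $t_0$, so $c/2\le\psi''\le2c$ on it. By the intermediate value theorem, it contains a point $t'$ with
$$\psi'(t')=\psi'(t)+cr .$$
The query in Step 5 is therefore $\psi'(t')z$, which has norm at most $1$.

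The tangent to $\psi$ at $t'$ lies below $\psi$ everywhere. At $t+r=\langle X(w),z\rangle$ the gap is at most $cr^2$, because $|t+r-t'|\le|r|$. Averaging over records gives (2). ∎

**Theorem 2.1.** We use three facts about zero-concentrated differential privacy (zCDP) from [21]:

- Gaussian noise of variance $\varsigma^2$ on a statistic of sensitivity $B$ is $B^2/(2\varsigma^2)$-zCDP.
- The parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

Here $B=2/b$ and $\varsigma^2=16NK\sigma^2$. The total is $\rho=\epsilon^2/(8\ln(1/\delta))$, and $\rho+2\sqrt{\rho\ln(1/\delta)}\le\epsilon$. By Lemmas 2.1 and 2.2, all queries of Algorithm 1 have norm at most $1$, whatever the other agents send. ∎

## Appendix B. Proof of Theorem 3.1

Let $x^\circ$ minimize $\Psi$ over $V$, and put $\zeta=\alpha/(20\sqrt\tau)$. The hypothesis gives $\zeta\ge3s\sqrt{D+\lambda}$.

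Since $\tau<1/4$, every iteration has $a\le4\tau/(3\alpha)$, and the final $A$ is at most $4/(3\alpha)$. Summing over iterations, we always have
$$\sum\theta a^2\zeta^2\le\frac{16\tau}{9\alpha^2}\zeta^2\le\frac1{200}.\tag{4}$$

**The noise.** A Gaussian $D$-vector or $D\times D$ matrix with independent $\mathcal N(0,s^2)$ entries has Euclidean or operator norm at most $s(2\sqrt D+\sqrt{2\lambda})\le\zeta$, except with probability $e^{-\lambda}$.

The sum $Z=\sum\theta a\langle g-\hat g,w-x^\circ\rangle$ has conditionally centered Gaussian increments, because the noise in Step 5 is drawn after $\theta,a,w,g$ are fixed. By (4), the conditional variances sum to at most $s^2/(50\zeta^2)$. Hence $\Pr[Z>1/2]\le e^{-6\zeta^2/s^2}\le e^{-\lambda}$.

From now on, assume that every noise term has norm at most $\zeta$ and that $Z\le1/2$. This event has the probability stated in the theorem.

**The inner loop.** Since $H\succeq0$, we have $\|\tilde H-H\|\le2\zeta/\mu$. Put $P_0=I+a\tau H$. Then
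$$\|P-P_0\|\le\frac{8\tau^2\zeta}{3\alpha\mu}<0.02 .$$
As $P\succeq I$, it follows that $0.98P\preceq P_0\preceq1.02P$.

Define $h(u)=(A+a)\Psi(X(u))+\frac12\|u-v\|^2$, and note that $(A+a)\tau=a$. By Lemma 2.1,
$$e^{-0.1}P_0\preceq\nabla^2h\preceq e^{0.1}P_0\quad\text{on }W.$$
So $u\mapsto u-P^{-1}\nabla h(u)$ is $\frac12$-Lipschitz on $W$ in the norm $\|\cdot\|_P$.

Step 3 applies this map, adds an error of $P$-norm at most $a\zeta$, and projects onto $W$ in the $P$-norm. The step lengths $d_j=\|w_{j+1}-w_j\|_P$ therefore satisfy
$$d_0\le a(1+\zeta),\qquad d_j\le\tfrac12d_{j-1}+2a\zeta .$$
Since $2^{-J}\le\min\{1,\zeta\}$, we get $\|\Delta\|_P\le6a\zeta$. Using also $\|\Delta\|\le2\sqrt\tau$, we obtain
$$(A+a)\tau^2\Delta^TH\Delta\le\|\Delta\|_{P_0}^2\le37a^2\zeta^2,\qquad
\|\hat g-\tilde g\|\le2\zeta+\frac{4\tau^{3/2}\zeta}{\mu}=2.4\zeta .\tag{5}$$

**The outer loop.** Write $E(u)=\Psi(u)-\Psi(x^\circ)$, and mark updated values by $+$. Apply (2) at $u=x$ with weight $A$ and at $u=x^\circ$ with weight $a$. Since $(A+a)X(w)=Ax+aw$, this gives
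$$(A+a)E(X(w))\le AE(x)+a\langle g,w-x^\circ\rangle+37a^2\zeta^2 .$$
We have $A^+x^+=(1-\theta)Ax+\theta(A+a)X(w)$, so by convexity
$$A^+E(x^+)\le AE(x)+\theta a\langle g,w-x^\circ\rangle+37\theta a^2\zeta^2 .\tag{6}$$

The optimality conditions of the projections defining $v^+$ and $w$, and Young's inequality, give
$$\begin{aligned}
2\theta a\langle\hat g,v^+-x^\circ\rangle&\le\|v-x^\circ\|^2-\|v^+-x^\circ\|^2-\|v^+-v\|^2,\\
2\theta a\langle\tilde g,w-v^+\rangle&\le\|v-v^+\|^2-\|w-v^+\|^2-\|w-v\|^2,\\
2\theta a\langle\hat g-\tilde g,w-v^+\rangle&\le\theta^2a^2\|\hat g-\tilde g\|^2+\|w-v^+\|^2 .
\end{aligned}$$
The left sides sum to $2\theta a\langle\hat g,w-x^\circ\rangle$. Together with (5) and (6), this shows that the potential $\Phi=AE(x)+\frac12\|v-x^\circ\|^2$ obeys
$$\Phi^+\le\Phi-\tfrac12\|w-v\|^2+40\theta a^2\zeta^2+\theta a\langle g-\hat g,w-x^\circ\rangle .$$

Initially $\Phi\le3/2$. Let $n_0$ count the iterations with $\theta<1$; each has $\|w-v\|^2=\tau$. Summing and using (4),
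$$\Phi_{\rm final}+\tau n_0/2\le1.5+0.2+0.5=2.2 .$$
Since $\Phi\ge0$, we have $n_0<5/\tau$. Every other iteration multiplies $A$ by $1/(1-\tau)\ge e^\tau$, and $A$ never decreases. Hence $A\ge1/\alpha$ within $T$ iterations, and $E(x)\le\Phi_{\rm final}/A\le3\alpha$. ∎

## Appendix C. Proof of Theorem 4.1

Below, $C_0$ and then $C_1$ are chosen as sufficiently large absolute constants.

**Part (a).** Rescale so that $L=C_2=1$. Work in the affine hull of $\mathcal C$, projecting the features onto its direction space. Let $D$ be its dimension; the case $D=0$ is trivial.

For each unit direction $u$ in this space, strong convexity and smoothness give $m\le M\cdot\operatorname{avg}\langle u,z\rangle^2$. Summing over an orthonormal basis gives $D\le\kappa$. Strong convexity and $\|\nabla F\|\le1$ also give $\operatorname{diam}\mathcal C\le2/m$.

Start from any $x^0\in\mathcal C$ and put
$$R_j=2^{1-j}/m,\qquad\alpha_j=mR_j/32,\qquad\mu=(32\kappa)^{-1/2}.$$
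Stage $j$ runs Algorithm 1 with target $\alpha_j$. Its domain is the intersection of $(\mathcal C-x^j)/R_j$ with the unit ball, and its links are $t\mapsto\phi(\langle x^j,z\rangle+R_jt,y)/R_j$. If it returns $x$, set $x^{j+1}=x^j+R_jx\in\mathcal C$.

These links are $MR_j$-smooth, so the smoothing error is at most $MR_j\mu^2=\alpha_j$. If $\|x^j-x^*\|\le R_j$ and the conclusion of Theorem 3.1 holds, then
$$F(x^{j+1})-F(x^*)\le4\alpha_jR_j=mR_j^2/8=128\alpha_j^2/m .$$
Strong convexity then gives $\|x^{j+1}-x^*\|\le R_{j+1}$, which continues the induction.

Let $\lambda=C_0\ln(2\kappa/\sigma)$, and run all stages with $\alpha_j\ge C_1\lambda^2\sigma\sqrt\kappa$. There are at most $\lambda$ of them, with $O(\kappa^{1/3}\lambda^3)$ queries in total. Calibrate $s$ to this total using Theorem 2.1. Then
$$s\mu^{1/3}\sqrt{D+\lambda}=O(\lambda^2\sigma\sqrt\kappa),$$
so Theorem 3.1 applies to every stage.

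With probability at least $1-\sigma^2$, all stages succeed and the loss is $O(\lambda^4\kappa\sigma^2/m)$. The loss never exceeds $2/m$. This covers the failure event, and also the case in which no stage is run.

**Parts (b) and (c).** Translate and rescale so that the known point is $0$ and $R=L=C_2=1$. Choose
$$D=\lceil\bar M/\alpha\rceil,\ \ \mu=\sqrt{\alpha/\bar M}\quad\text{in (b)},\qquad D=\lceil\alpha^{-2}\rceil,\ \ \mu=\alpha\quad\text{in (c)}.$$
In both cases $\sigma\sqrt D\le2\alpha$.

As in [5], draw a public $D\times d$ matrix $S$ with independent $\mathcal N(0,1/D)$ entries. For $\|u\|\le1$, put $\tilde u=Su/2$ if $\|Su\|\le2$, and $\tilde u=0$ otherwise. Run Algorithm 1 on the unit ball with features $\tilde z$, links $t\mapsto\phi(4t,y)/4$ and target
$$\alpha'=C_1\lambda^{3/2}\alpha,\qquad\text{where }\lambda=C_0\ln\frac2{\alpha\mu}.$$
If it returns $x$, output $\hat x=2S^Tx$. If $\alpha'>1/2$, output $0$ instead, which has loss at most $1$.

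The round counts follow from (1). By (3), Theorem 3.1 applies, with failure probability at most $\alpha$. The smoothing error is $O(\alpha)$. Thus, for every $S$, the expected loss in the projected problem is $O(\alpha')$.

Use $\widetilde{x^*}$ as the comparator in that problem. Unless a vector was set to zero,
$$\langle\hat x,z\rangle=4\langle x,\tilde z\rangle,\qquad4\langle\widetilde{x^*},\tilde z\rangle=\langle Sx^*,Sz\rangle .$$
The errors in these identities are at most $2\|Sz\|$ and $\|Sx^*\|\|Sz\|$, and they occur with probability $e^{-\Omega(D)}$ by the chi-square tail bound. By Cauchy–Schwarz, their expectations are $O(1/D)=O(\alpha)$.

Finally, $\langle Sx^*,Sz\rangle$ has mean $\langle x^*,z\rangle$ and variance at most $2/D$. It raises the expected loss of a record by at most $\bar M/D\le\alpha$ in (b), and by at most $\sqrt{2/D}\le2\alpha$ in (c). The total loss is $O(\alpha')$.

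If $\alpha\ge\sigma\sqrt d$, omit $S$ and run Algorithm 1 with the same $\mu$ and $\alpha'$ on the intersection of $\mathcal C$ with the unit ball. This gives the feasible version. ∎

## Appendix D. Proof of Theorem 4.2

Let $\pi$ denote the transcript, including public coins. Given the data, its likelihood is a product of one factor per agent. Independent local datasets therefore remain independent given $\pi$.

**Lemma D.1.** *Let the $Nb$ records be i.i.d., and let $u_r$ be the value on record $r$ of a fixed vector function $u$. Suppose that $\mathbb Eu=0$, $\|u\|\le2$ and $\mathbb E|\langle v,u\rangle|\le\omega\|v\|$ for all $v$. If $\delta\le\epsilon^2\omega^2$, then every function $a(\pi)$ satisfies*
$$\mathbb E\Big\langle a,\sum_ru_r\Big\rangle\le\frac{4\omega}{\sigma_0}\sqrt{\mathbb E\|a\|^2}.$$

*Proof.* Let $m_i(\pi)$ be the conditional mean of the sum of $u_r$ over the records of agent $i$, and put $V_i=\mathbb E\|m_i\|^2$. For one such record, put $Y=\langle m_i(\pi),u_r\rangle$. Put $Y'=\langle m_i(\pi'),u_r\rangle$, where $\pi'$ is generated with that record resampled.

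Both variables are bounded by $4b$ in absolute value. Also $\mathbb EY'=0$ and $\mathbb E|Y'|\le\omega\sqrt{V_i}$. Applying privacy to the positive and negative parts gives
$$\mathbb EY\le\sinh(\epsilon)\,\mathbb E|Y'|+8b\delta .$$
Summing over the agent's records gives $V_i\le1.2\,b\epsilon\omega\sqrt{V_i}+8b^2\delta$, so $\sqrt{V_i}\le4b\epsilon\omega$.

By conditional independence, $\mathbb E\langle m_i,m_{i'}\rangle=0$ for $i\ne i'$. Hence $\mathbb E\|\sum_im_i\|^2\le16\omega^2/\sigma_0^2$, and Cauchy–Schwarz finishes the proof. ∎

Take an integer $1\le k\le32/\sigma_0$ and put $\gamma=k\sigma_0/32$. Draw $\vartheta$ uniformly from $[-1,1]^k$. For each record, independently draw $I$ uniformly from $\{1,\dots,k\}$ and $\xi\in\{0,\pm1\}$ with
$$\Pr[\xi=\pm1\mid I]=\gamma(1\pm\vartheta_I)/2.$$

Given $\vartheta$, Lemma D.1 applies with $\omega=2\gamma/\sqrt k$ to both
$$u=\xi e_I-\gamma\vartheta/k\qquad\text{and}\qquad u'=|\xi|(\xi-\vartheta_I)e_I .$$
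Its condition on $\delta$ holds because $\delta\le1/(256Nb^2)=4\epsilon^2\gamma^2/k^2$.

Let $a(\pi)\in[-1,1]^k$ and put $\rho^2=\mathbb E\|a\|^2/k$. Differentiating the likelihood of the records gives
$$(1-\vartheta_j^2)\,\partial_j\mathbb E_\vartheta a_j=\mathbb E_\vartheta\Big[a_j\sum_ru'_{r,j}\Big].$$
Integration by parts in $\vartheta_j$ yields $2\mathbb E\langle a,\vartheta\rangle=\mathbb E\langle a,\sum_ru_r'\rangle$. Lemma D.1 and Jensen's inequality now give
$$\mathbb E\frac1{Nb}\sum_r\xi_ra_{I_r}
=\frac\gamma k\mathbb E\langle a,\vartheta\rangle+\frac1{Nb}\mathbb E\Big\langle a,\sum_ru_r\Big\rangle
\le\gamma\rho\Big(\frac{4\gamma}{k\sigma_0}+\frac{8\epsilon}{\sqrt N}\Big)\le\frac{\gamma\rho}4 .\tag{7}$$

**Lipschitz link.** Take $k=\lceil1/\sigma_0\rceil$ and records $(|\xi|e_I,\xi/\sqrt k)$. Let $a_j$ be $\sqrt k\,\hat x_j$ clipped to $[-1,1]$. The loss of a record is at least $(|\xi|-\xi a_I)/\sqrt k$.

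The feasible point $\operatorname{sgn}(\vartheta)/\sqrt k$ has loss $(|\xi|-\xi\operatorname{sgn}\vartheta_I)/\sqrt k$, and $\mathbb E[\xi\operatorname{sgn}\vartheta_I]=\gamma/2$. By (7) and $\rho\le1$, the utility loss is at least $\gamma/(4\sqrt k)\ge\sqrt{\sigma_0}/128$.

**Smooth link.** Let $\operatorname{hub}(t)=t^2/2$ for $|t|\le1$, and $|t|-1/2$ otherwise. Take $k=\lfloor(32/\sigma_0)^{2/3}\rfloor\ge10$, records $(e_I,\xi)$, and $\phi(t,y)=\frac12(\operatorname{hub}(t)-yt)$.

Let $a_j$ be $\hat x_j$ clipped to $[-1,1]$; clipping does not increase the loss. Resampling record $r$ and applying privacy gives $\mathbb Ea_{I_r}^2\ge\rho^2/e-\delta$. By (7),
$$2\,\mathbb EF(\hat x)\ge\frac{\rho^2}{2e}-\frac{\gamma\rho}4-\frac\delta2\ge-\Big(\frac e{32}+0.02\Big)\gamma^2 .$$
The point $\gamma\vartheta$ is feasible, and $2\,\mathbb EF(\gamma\vartheta)=-\gamma^2/6$. The utility loss is at least $0.03\gamma^2=\Omega(\sigma_0^{2/3})$. ∎

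## Appendix E. Proof of Theorem 4.3

Symbols introduced here are local to this appendix, and limits are taken as $\alpha\to0$. Choose an even degree $k$, a block length $n$ and a chain length $T$ as follows.

| Case | $k$ | $n$ | $T$ |
|---|---|---|---|
| (i) | $2$ | $\lceil\alpha^{-6/5}\rceil$ | $\lceil\alpha^{-1/9}\rceil+2$ |
| (ii) | $2j$ | $\lceil\alpha^{-1/2}\rceil$ | $\lceil\alpha^{-1/(4j+6)}\rceil+2$ |

Put $h=\ln(1/\alpha)$, $\Gamma=40hT$ and $p=\Gamma/\sqrt n=o(1)$. We use $nT\le d$ coordinates. Suppose, for a contradiction, that a protocol with at most $T-2$ rounds has utility loss at most $\alpha$.

### Step 1: a distribution with a concealed bias

Densities and norms are taken with respect to the uniform law $U$ on $\{\pm1\}^{2n}$. Let
$$\chi(\omega)=\tfrac12\prod_i(1+p\omega_i)+\tfrac12\prod_i(1-p\omega_i)=\sum_{|S|\text{ even}}p^{|S|}\omega^S,$$
where $\omega^S=\prod_{i\in S}\omega_i$. Let $q$ be the part of $\chi$ of degree at most $k$. Then $\|q\|_2^2\le\sum_{l\le k}(2\Gamma^2)^l/l!\le e^2\Gamma^{2k}$.

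Bonami's inequality [22, Theorem 9.21] states that $\|q\|_r\le(r-1)^{k/2}\|q\|_2$ for $r\ge2$. Take $r=h^2$ and $B=e^2(h\Gamma)^k$, so that $\|q\|_r\le B/e$. Let $\bar q$ be $q$ clipped to $[-B,B]$. Then
$$\|q-\bar q\|_1\le\|q\|_r^r/B^{r-1}\le Be^{-h^2}.$$

Put $\eta=1/(4B)$ and $\varrho=1+\eta(\chi-\bar q-\mathbb E_U[\chi-\bar q])$. Since $\mathbb E_U\chi=\mathbb E_Uq$, this is a probability density, and it satisfies
$$\tfrac12+\eta\chi\le\varrho\le\tfrac32+\eta\chi .\tag{8}$$
Its nonconstant Fourier coefficients have absolute value at most $\beta:=\eta p^{k+2}+e^{-h^2}$.

For $v\in\{\pm1\}^{2n}$, let $P_v$ be the law of the coordinatewise product $v\circ\omega$, where $\omega$ has density $\varrho$. Write $Pf$ for the mean of $f$ under $P$. For uniform $v$ and any fixed $f$, Parseval's identity gives
$$\mathbb E_v(P_vf-Uf)^2=\sum_{S\ne\emptyset}\hat\varrho(S)^2\hat f(S)^2\le\beta^2\|f\|_\infty^2 .\tag{9}$$

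Put $c=h/\sqrt{2nT}$ in case (i) and $c=h^2/(4nT)$ in case (ii). Up to logarithms, $\eta$ has order $T^{-k}$ and $\beta$ has order $T^2n^{-(k+2)/2}$. It follows that
$$\frac{\alpha T}{c\eta}\to0,\qquad NT^3\beta^2\to0 .\tag{10}$$
Indeed, these quantities are $\tilde O(\alpha^{1/90})$ and $\tilde O(\alpha^{0.01})$ in case (i). They are $\tilde O(\alpha^{1/(4j+6)})$ and $\tilde O(\alpha^{0.3})$ in case (ii).

### Step 2: an accurate output finds the end of the chain

Write $x=(x_1,\dots,x_T)$ in blocks of length $n$. Draw independent uniform $u_1,\dots,u_T\in\{\pm1\}^n$, and put $v_t=(u_t,-u_{t+1})$. Given these vectors, the records are i.i.d. from the following law $Q$.

- With probability $1/2$, the record is the *blank* $(0,0)$.
- With probability $1/(2T)$, it is the *start*: feature $u_1$ on block $1$, with label $\sqrt n$.
- For each $t<T$, with probability $1/(2T)$ it has *type $t$*: a feature drawn from $P_{v_t}$ on blocks $t,t+1$, with label $0$.

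To meet the normalization, divide features by $\sqrt{2n}$, parameters by $\sqrt T$ and labels by $\sqrt{2nT}$. In case (i), use the link
$$\phi_1(s,y)=\big(|s-y|-h/\sqrt{2nT}\big)_+.$$
In case (ii), use $\operatorname{hub}(\phi_1)$, which is convex, $1$-Lipschitz, $1$-smooth and at most $\phi_1$.

We continue in the unscaled variables. Say that $x$ *violates* a record if $|\langle x,z\rangle-y|\ge2h$. A violated record has loss at least $c$.

The point $(u_1,\dots,u_T)/\sqrt n$ is feasible and fits the blank and the start exactly. On a record of type $t$, its prediction is $(\sum_{i\le n}\omega_i-\sum_{i>n}\omega_i)/\sqrt n$. This has mean zero under $U$ and under both product laws in $\chi$. By (8) and Hoeffding's inequality, it exceeds $s$ in absolute value with probability at most $4e^{-s^2/4}$. The expected loss of this point is therefore at most $\alpha$, and so $\mathbb EF(\hat x)\le2\alpha$.

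Thus $\hat x$ violates the record of a uniformly chosen agent with probability at most $2\alpha/c$. By privacy, it violates a fresh record with probability at most $2e\alpha/c+\delta$, which is $o(\eta/T)$ by (10). By Markov's inequality, with probability $1-o(1)$ the records it violates have $Q$-measure less than $\eta/(20T)$.

Fix such an $\hat x$ and put $a_t=\langle\hat x_t,u_t\rangle/\sqrt n$. The start is not violated, so $a_1\ge1-2h/\sqrt n\ge3/4$. Within each type, the violation probability is less than $\eta/10$. We draw two conclusions from (8).

First, the violation probability under $U$ is less than $\eta/5<3/16$. By Paley–Zygmund, a Rademacher sum has absolute value at least half its standard deviation with probability at least $3/16$. Hence $\|(\hat x_t,\hat x_{t+1})\|<4h$.

Second, the violation probability is less than $1/10$ when $\omega$ has density $\chi$. By symmetry, the same holds when $\omega$ has independent coordinates of mean $p$. In that case the prediction has mean $\Gamma(a_t-a_{t+1})$ and standard deviation less than $4h$. Chebyshev's inequality forces $\Gamma|a_t-a_{t+1}|<10h$, that is, $|a_t-a_{t+1}|<1/(4T)$.

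Summing along the chain, the event
$$\mathcal G=\{a_T\ge1/2,\ \|\hat x_T\|<4h\}$$
has probability $1-o(1)$. For any output independent of $u_T$, Chebyshev's inequality gives $\Pr[\mathcal G]\le64h^2/n=o(1)$.

### Step 3: bounding the likelihood ratios

Include the public coins in the history. Each agent can be described by the conditional law of its next message given its record and the history. There are finitely many possible records, so these laws have densities with respect to a common measure.

For a given agent, let $\Lambda_r$ be the likelihood ratio of its first $r$ messages under its record against the blank. Let $\mathcal B$ be the event that some $\Lambda_r$ exceeds $2e$. Splitting by the first such $r$ gives $\Pr_{\rm blank}[\mathcal B]\le\Pr[\mathcal B]/(2e)$. Privacy gives $\Pr[\mathcal B]\le e\Pr_{\rm blank}[\mathcal B]+\delta$. Hence $\Pr[\mathcal B]\le2\delta$.

Modify each agent as follows. When a proposed message would make $\Lambda_r>2e$, the agent discards it and behaves as a blank from that round on. This changes the joint law of data and transcript by at most $2N\delta\le1/4$ in total variation. For the modified protocol,
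$$\Pr[\mathcal G]\ge3/4-o(1).\tag{11}$$

Let $\Lambda'_r$ be the likelihood ratio of the modified agent, viewed as a function of its record. It is a sum of $r+1$ terms, one for each switching time and one for no switch, and each term is at most $2e$. Thus $0\le\Lambda_r'\le6T$, and $\Lambda'_r=1$ on the blank.

### Step 4: each round advances by at most one block

Suppose the records are i.i.d. from a law $Q'$. Given the history, the messages in round $r$ are independent. Each has density $Q'\Lambda'_r/Q'\Lambda'_{r-1}$ with respect to that agent's message law for the blank.

Let $Q_r$ be $Q$ with $P_{v_t}$ replaced by $U$ for all $t>r$. Define a simulated transcript by using the density above with $Q'=Q_r$ in round $r$. The law $Q_r$ involves only $u_1,\dots,u_{r+1}$. As there are at most $T-2$ rounds, the simulated output is independent of $u_T$, and it satisfies $\mathcal G$ with probability $o(1)$.

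We compare the simulation with the modified protocol. Fix an agent, a round $r$, the history and the vectors $u_t$. View $f=Q_r\Lambda_r'$ and $g=Q\Lambda_r'$ as functions of the new message. Let $\mathbb E_0$ denote expectation under the blank's message law, and put $\bar f=\mathbb E_0f$ and $\bar g=\mathbb E_0g$. All four quantities are at least $1/2$, because the blank has mass $1/2$. Using $\bar f\ln(\bar f/\bar g)\ge\bar f-\bar g$ and $\ln s\le s-1$,
$$\mathrm{KL}\Big(\frac f{\bar f}\,\Big\|\,\frac g{\bar g}\Big)\le\frac1{\bar f}\,\mathbb E_0\Big[f\ln\frac fg-f+g\Big]\le\frac1{\bar f}\,\mathbb E_0\frac{(f-g)^2}g\le4\,\mathbb E_0(f-g)^2 .$$
Moreover,
$$g-f=\frac1{2T}\sum_{t=r+1}^{T-1}(P_{v_t}-U)\Lambda'_{r,t},$$
where $\Lambda'_{r,t}$ is the restriction of $\Lambda_r'$ to records of type $t$.

In the simulation, the history before round $r$ is independent of $u_{r+1},\dots,u_T$. So for $t>r$, the vector $v_t$ is uniform and independent of the function $\Lambda'_{r,t}$. By (9) and the triangle inequality in $L_2$, the expected divergence is at most $36T^2\beta^2$.

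By the chain rule, the divergence between the two joint laws of $(u_1,\dots,u_T)$ and the transcript is at most $36NT^3\beta^2$. This is $o(1)$ by (10). Pinsker's inequality gives $\Pr[\mathcal G]=o(1)$ for the modified protocol, contradicting (11). ∎
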